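# Incommensurate Vibrations in Kuramoto Networks: Safe Edge Sets and an Aubry–André Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control adds fast zero-mean sinusoids to the edge weights of a network, commonly with incommensurate frequencies. Its analysis by averaging requires that the vibrations, acting alone, generate an almost periodic transition matrix. Work on networks has treated this as automatic. We ask when it is true for Kuramoto oscillators whose intra-cluster edges are vibrated. For rationally independent frequencies, we prove that some choice of amplitudes destroys uniform stability of cluster synchronization, at a rate proportional to the speed of the vibration, if and only if the vibrated edges contain a directed cycle through three or more nodes or a two-cycle with an incoming edge. Without these subgraphs, the transition matrix is quasi-periodic for all amplitudes and all Diophantine frequencies. For a strong tone on one link and a weak tone on other edges, under a nondegeneracy condition, we compute the asymptotic growth rate through the almost Mathieu operator. For a Diophantine frequency ratio, averaging breaks down asymptotically at the Aubry–André transition of this operator, where the weak amplitude is exponentially small in the strong one. Finally, we give three oscillators whose synchronized state is uniformly exponentially stable exactly when the frequency ratio, taken in $(0,2]$, is rational.

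## I. Introduction

In cluster synchronization, a network splits into groups whose members move together. Qin, Nobili, Bassett and Pasqualetti [1] proposed to stabilize such patterns without measurements, by adding sinusoids with amplitude and frequency of order $1/\varepsilon$ to the coupling strengths. Their design assigns incommensurate frequencies to different inputs, so that the inputs do not interfere on average.

The analysis has two steps. One first changes variables by the transition matrix $\Phi$ of the vibrations alone, and then averages. Both steps rely on $\Phi$ and $\Phi^{-1}$ being almost periodic. In [1, Sec. IV] this is inferred from the fact that the vibrations are almost periodic with zero mean. Boundedness is inferred in the same way for linear networks in [2, Sec. III].

We ask on which sets of edges this inference is correct, and what happens when it is not. It can fail with three oscillators and two sinusoids. Deviations from synchrony then grow at a rate of order $1/\varepsilon$. No fixed coupling can compensate for this, and speeding up the vibration makes it worse.

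**Related work.** Stability conditions for cluster synchronization without vibrations are given in [3]. Classical vibrational control uses triangular vibration matrices [4], or takes almost periodicity of the fast flow as a hypothesis [5]. The triangular designs of [1] are not affected by our results, but its general stability analysis needs this hypothesis. We know of no earlier characterization of the edge sets on which it holds.

Our tools come from quasi-periodic spectral theory. Lower bounds on growth through complex phases are due to Herman [6] and Sorets and Spencer [7]; we use the convexity form of the argument, as in [8]. The transition of the almost Mathieu operator was predicted in [9], and we use theorems about it from [10]–[12]. The closest work in method is that of Fedotov and Klopp [13], who obtain spectral transitions for adiabatic Schrödinger equations by approximating a period map with a trigonometric polynomial. Chen and Zhu [14] recently reported an Aubry–André transition in a time-modulated optical medium, locating its onset numerically. Our system has arbitrary dimension and need not be quasi-periodic, since it is also driven by the motion of the clusters.

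**Paper contributions.** First, we characterize the sets of intra-cluster edges on which sinusoids with rationally independent frequencies can cause growth of order $1/\varepsilon$. On all other edge sets, the premise of averaging holds for all amplitudes and Diophantine frequencies. Second, we consider a tone of amplitude $a$ on one link and an incommensurate tone of amplitude $b$ on a nondegenerate pattern of edges. We determine the growth rate as $a\to\infty$ and $b\to0$, with no relation imposed between them. For Diophantine frequency ratios this gives an asymptotically sharp threshold for averaging. Third, we show that the growth destroys uniform stability of the nonlinear network, and we give an example with explicit constants.

**Notation.** The vectors $e_i$ form the standard basis, $\mathbf 1$ is the all-ones vector, $\mathrm i=\sqrt{-1}$, and $\log^+g=\max\{0,\log g\}$. The modified Bessel functions are $I_k(a)=\frac1{2\pi}\int_0^{2\pi}e^{a\cos s}\cos ks\,ds$, and $I_0(a)\sim e^a/\sqrt{2\pi a}$. We put
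$$h_a(s)=\frac{e^{a\cos s}}{2\pi I_0(a)}.$$
A vector $\beta$ is *Diophantine* if $|k\cdot\beta|\ge c\|k\|^{-\tau}$ for some $c,\tau>0$ and all integer vectors $k\ne0$. Almost every vector is Diophantine. A frequency ratio $\beta$ is called Diophantine if $(1,\beta)$ is. A function is *quasi-periodic* if it is a continuous function on a torus evaluated along a linear flow. Unnamed constants $c,C>0$ may change from line to line.

## II. Problem Formulation

### A. Vibrated Kuramoto Networks

As in [1], consider
$$\dot\theta_i=\omega_i+\sum_{j=1}^n\Big(w_{ij}+\frac{u_{ij}}\varepsilon\sin\frac{\beta_{ij}t}\varepsilon\Big)\sin(\theta_j-\theta_i),\tag{1}$$
where $w_{ij}\ge0$ is the weight of the edge $j\to i$. Fix a partition of the nodes into clusters $\mathcal P_1,\dots,\mathcal P_r$, with $r<n$. The *cluster synchronization manifold* $\mathcal M$ consists of the phase vectors that are constant on each cluster.

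**Assumption 1** (Invariance). If $i,j\in\mathcal P_k$, then $\omega_i=\omega_j$, and $\sum_{q\in\mathcal P_{k'}}(w_{iq}-w_{jq})=0$ for every $k'\ne k$.

A *vibration* assigns amplitudes $u_{ij}\in\mathbb R$ and frequencies $\beta_{ij}>0$ to a set $\mathcal E_v$ of intra-cluster edges, with $u_{ij}=0$ elsewhere. A *network* is any choice of weights and natural frequencies that satisfies Assumption 1. The manifold $\mathcal M$ is then invariant, and the motion on it does not depend on the vibration.

**Definition 1** (Stability). Write $d(t)=\operatorname{dist}(\theta(t),\mathcal M)$. The manifold is *uniformly stable* if for each $\delta_0>0$ there is $\delta>0$ such that $d(t_0)<\delta$ implies $d(t)<\delta_0$ for all $t\ge t_0\ge0$. It is *uniformly exponentially stable* if, for some $C,\lambda,\delta>0$, the condition $d(t_0)<\delta$ implies $d(t)\le Ce^{-\lambda(t-t_0)}d(t_0)$ for all $t\ge t_0\ge0$.

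### B. Averageable and Destructive Vibrations

Let a prime denote differentiation in $s=t/\varepsilon$. Linearizing (1) along a motion $\theta^*$ on $\mathcal M$ gives
$$X'=\big(P(s)+\varepsilon J(\theta^*)\big)X,\qquad P(s)=\sum_{i,j}u_{ij}\sin(\beta_{ij}s)E_{ij}.\tag{2}$$
Here $E_{ij}=e_i(e_j-e_i)^\top$, and $J$ is the Jacobian of the unvibrated network. Put $\ell=\max_{\mathcal M}\|J\|$. Let $\Psi(s,s_0;\vartheta)$ be the transition matrix of (2) when $\theta^*$ is at $\vartheta$ at time $s_0$. Let $\Phi(s,s_0)$ be the transition matrix of $X'=P(s)X$.

Let $\mathcal T$ be the tangent space of $\mathcal M$, and $Q$ the orthogonal projection onto $\mathcal T^\perp$. Since $P\mathcal T=0$ and $J\mathcal T\subseteq\mathcal T$, we have $Q\Psi=Q\Psi Q$. The matrix called $\Phi$ in [1] is $Q\Phi$ on $\mathcal T^\perp$, written in spanning-tree coordinates. The transverse growth rate, in the original time, is
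$$\Lambda_\varepsilon=\lim_{\tau\to\infty}\frac1{\varepsilon\tau}\log\sup_{s_0\ge0,\ \vartheta\in\mathcal M}\|Q\Psi(s_0+\tau,s_0;\vartheta)\|.\tag{3}$$
By submultiplicativity, the limit exists and equals the infimum over $\tau$.

**Definition 2.** A vibration is *averageable* if $\Phi(s,0)$ and its inverse are quasi-periodic. It is *destructive*, with rate $\gamma>0$, if $\liminf_{\varepsilon\to0}\varepsilon\Lambda_\varepsilon\ge\gamma$ for every network.

**Objective:** We want to determine which edge sets carry destructive vibrations, and at which amplitudes averageability is lost.

## III. Preliminary

### A. Growth Rate and Stability

Define $\hat\Lambda_\varepsilon$ as in (3), with $\Psi$ in place of $Q\Psi$. Proofs not given in the text are in the Appendix.

**Lemma 1** (Meaning of the growth rate).

(i) $-\ell\le\Lambda_\varepsilon\le\hat\Lambda_\varepsilon\le\max\{\Lambda_\varepsilon,\ell\}$.

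(ii) If $Q\Phi(s,0)$ is bounded for $s\ge0$, then $\Lambda_\varepsilon$ is bounded as $\varepsilon\to0$.

(iii) If $\Lambda_\varepsilon<0$, then $\mathcal M$ is uniformly exponentially stable for (1).

(iv) If $\Lambda_\varepsilon>\ell$, then $\mathcal M$ is not uniformly stable for (1).

Thus a destructive vibration has unbounded $Q\Phi$, and it removes uniform stability from any given network once $\varepsilon$ is small enough. Because $P$ is odd, there are two cases in which this cannot happen. Both are classical in nature; the second belongs to reversible KAM theory [15].

**Lemma 2** (Two averageable cases). A vibration is averageable if its frequencies are commensurate. It is also averageable if its distinct frequencies form a Diophantine vector and its amplitudes are small enough, depending on that vector.

### B. A Criterion for Exponential Growth

Multiplying $\varepsilon$ and all $u_{ij},\beta_{ij}$ by one constant leaves (1) unchanged, so any one frequency may be set to $1$. Let $\beta=(\beta_1,\dots,\beta_d)$ list the other distinct frequencies, and put $\rho=2\pi\beta$. For $\phi\in\mathbb C^d$, replace each $\sin\beta_ks$ by $\sin(\beta_ks+\phi_k)$. This defines $P(s;\phi)$ and $\Phi(s,s_0;\phi)$, which satisfy
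$$\Phi(s+2\pi,s_0+2\pi;\phi)=\Phi(s,s_0;\phi+\rho),\qquad\Phi(-s,-s_0;-\phi)=\Phi(s,s_0;\phi).\tag{4}$$
The *period map* $M(\phi)=\Phi(3\pi/2,-\pi/2;\phi)$ is entire and $2\pi$-periodic in each variable.

Given a rank-one projection $\Pi$, define a norm and a cone on $\mathbb C^n$ by
$$\|x\|_*=\max\{\|\Pi x\|,\|x-\Pi x\|\},\qquad\mathcal C=\{x:\|x-\Pi x\|\le\|\Pi x\|\}.$$
The Euclidean norm here may be taken in any fixed coordinates. The next lemma is the form in which we use the method of [6]–[8].

**Lemma 3** (Three lines). Let $M_0,M_1,\dots$ be entire $2\pi$-periodic matrix functions of $z\in\mathbb C$, and let $\eta>0$. Suppose that on $\operatorname{Im}z=\eta$ each $M_k(z)$ maps $\mathcal C$ into itself, with $\|M_k(z)x\|_*\ge m_1\|x\|_*$ for $x\in\mathcal C$. Suppose that $\|M_k(z)\|_*\le m_2$ on $\operatorname{Im}z=2\eta$. Then
$$\max_{z\in\mathbb R}\|M_{N-1}(z)\cdots M_0(z)\|_*\ge(m_1^2/m_2)^N.$$

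The factors need not be related to each other. This allows an arbitrary motion of the clusters in the following criterion.

**Lemma 4** (Sufficient condition for destructiveness). Let $1,\beta_1,\dots,\beta_d$ be rationally independent. Let $\Gamma,p,\eta>0$ and $0<\delta<1/2$. Suppose that, for $y\in\{\eta,2\eta\}$ and all real $\phi$,
$$M(\phi+\mathrm iy\mathbf 1)=c(\phi,y)\big(\Pi+R(\phi,y)\big),\qquad|c(\phi,y)|=\Gamma e^{py},\qquad\sup_{\phi,y}\|R\|_*<\delta.\tag{5}$$
If
$$\gamma:=\frac1{2\pi}\log\frac{\Gamma(1-\delta)^2}{1+\delta}>0,$$
then the vibration is destructive with rate $\gamma$. So is every vibration with the same frequencies and sufficiently close amplitudes.

## IV. Safe Edge Sets: General Results

**Definition 3.** A set of directed edges is *safe* if it contains neither of the following:

(a) a directed cycle through three or more distinct nodes;

(b) two opposite edges $i\to j$ and $j\to i$, together with an edge $k\to i$ from a third node.

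**Theorem 1** (Characterization of edge sets). Let $\mathcal E_v$ be a set of intra-cluster edges.

(i) If $\mathcal E_v$ is safe, then $\varepsilon\Lambda_\varepsilon\to0$ as $\varepsilon\to0$, for all amplitudes, frequencies and networks. If also the distinct frequencies form a Diophantine vector, the vibration is averageable for all amplitudes.

(ii) If $\mathcal E_v$ is not safe, then for every assignment of rationally independent frequencies to its edges, there is a nonempty open set of amplitude vectors for which the vibration is destructive.

The proof of (ii) puts a large amplitude $a$ on one edge. Acting alone, this tone multiplies the phase difference across the edge by $e^{a\cos s}$, which is periodic. A second edge transmits the difference when it is largest, and the remaining edges return the signal when the difference is smallest. The returned signal is then amplified again. Its sign varies quasi-periodically, and Lemma 4 shows that the resulting cancellations do not stop the growth.

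**Remark 1.** By Lemma 2, a destructive vibration becomes averageable when its frequencies are replaced by rational approximations, however accurate. Incommensurability is therefore essential to the phenomenon.

## V. Two Tones: The Amplitude Threshold

### A. Reduction to the Almost Mathieu Operator

Vibrate the edges $j\to i$ and $i\to j$ at frequency $1$, with amplitudes $\nu a$ and $(1-\nu)a$ for a fixed $\nu$. The value $\nu=1$ gives one directed edge, and $\nu=1/2$ gives a symmetric link. Vibrate any other intra-cluster edges at frequency $\beta$, with amplitudes $bf_{kl}$. Then
$$P(s)=-a\sin s\;\Pi+b\sin(\beta s)\,F,\tag{6}$$
where $F=\sum f_{kl}E_{kl}$, and $\Pi=(\nu e_i-(1-\nu)e_j)(e_i-e_j)^\top$ is a rank-one projection. Define
$$\kappa=\operatorname{tr}(\Pi F^2)-(\operatorname{tr}\Pi F)^2,\qquad g=\pi\sqrt{|\kappa|}\,I_0(a)\,b.\tag{7}$$
We assume $\kappa\ne0$, and put $\sigma=\operatorname{sign}\kappa$ and $\mu=2\pi I_0(a)b=2g/\sqrt{|\kappa|}$.

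Let $F_+=(I-\Pi)F\Pi$, $F_-=\Pi F(I-\Pi)$ and $F_0=F-F_+-F_-$. Then $F_\pm^2=0$ and $F_-F_+=\kappa\Pi$. The substitution $X=e^{a\cos s\,\Pi}Z$ turns $X'=P(s;\phi)X$ into
$$Z'=\sin(\beta s+\phi)\big(bF_0+\mu h_a(s)F_++\mu h_a(s-\pi)F_-\big)Z.\tag{8}$$
This system has the same period map $M$, because $\cos s$ vanishes at both ends of the period. For large $a$, the function $h_a$ approaches a train of unit impulses. We therefore compare $M$ with
$$M_g(\phi)=\big(I+\mu\sin(\phi+\pi\beta)F_-\big)\big(I+\mu\sin\phi\,F_+\big).\tag{9}$$

Let $v_1$ span the range of $\Pi$, and let $v_2=F_+v_1/\sqrt{|\kappa|}$. The space $\ker\Pi\cap\ker F_-$ is a complement of $\operatorname{span}(v_1,v_2)$, and $M_g$ is the identity on it. In the basis $v_1,v_2$,
$$M_g(\phi)=\begin{bmatrix}1&2\sigma g\sin(\phi+\pi\beta)\\0&1\end{bmatrix}\begin{bmatrix}1&0\\2g\sin\phi&1\end{bmatrix}=-D\,S(\phi+\alpha)S(\phi)\,D,\tag{10}$$
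where $D=\operatorname{diag}(1,-1)$ and
$$S(\phi)=\begin{bmatrix}2g\sin\phi&-1\\1&0\end{bmatrix},\qquad\alpha=\begin{cases}\pi\beta,&\sigma=-1,\\\pi\beta+\pi,&\sigma=1.\end{cases}$$
This $S$ is the zero-energy transfer matrix of the almost Mathieu operator
$$(H\psi)_k=\psi_{k+1}+\psi_{k-1}-2g\sin(k\alpha)\psi_k,$$
whose Aubry–André transition occurs at $g=1$.

### B. Growth Rate and Threshold

**Theorem 2** (Aubry–André threshold). Fix $\Pi$ and $F$ with $\kappa\ne0$, an irrational $\beta>0$, and $\delta>0$. There are $a_0,b_0>0$ such that the following hold for the vibration (6) whenever $a\ge a_0$ and $0<b\le b_0$.

(i) For every network and all sufficiently small $\varepsilon$,
$$\Big|\varepsilon\Lambda_\varepsilon-\frac1\pi\log^+g\Big|\le\delta.$$

(ii) If $g\ge1+\delta$, the vibration is destructive.

(iii) If $g\le1-\delta$ and $\beta$ is Diophantine, the vibration is averageable.

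For Diophantine $\beta$ and $a\to\infty$, averageability is therefore lost at
$$b=(1+o(1))\sqrt{\frac{2a}{\pi|\kappa|}}\;e^{-a}.\tag{11}$$
The leading term does not depend on $\beta$, and it depends on the pattern only through $\kappa$. Moreover, any fixed $b\in(0,b_0]$ is destructive for all large $a$.

**Corollary 1** (Symmetric vibrations). Suppose that the two directions of each vibrated link carry the same sinusoid, and that the links have rationally independent frequencies. Destructive amplitudes exist if and only if two vibrated links share a node.

*Proof.* Disjoint links form a safe set. If $\{1,2\}$ and $\{2,3\}$ are vibrated, put the strong tone on $\{1,2\}$ with $\nu=1/2$, take $F=E_{23}+E_{32}$, and set the other amplitudes to zero. Then $\kappa=3/4$, and Theorem 2(ii) applies. ∎

Averageability alone does not imply stability. On a complete graph it does, so that (11) is also a stability threshold.

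**Corollary 2** (Complete graphs). Let all nodes form one cluster, with $w_{ij}=w>0$ for $i\ne j$. In the setting of Theorem 2, let $\beta$ be Diophantine. If $g\le1-\delta$, synchronization is uniformly exponentially stable for every $\varepsilon$. If $g\ge1+\delta$, it fails to be uniformly stable for all small $\varepsilon$.

*Proof.* Here $J=-nwQ$, so
$$Q\Psi(s,s_0;\vartheta)=e^{-nw\varepsilon(s-s_0)}Q\Phi(s,s_0).\tag{12}$$
An averageable vibration thus has $\Lambda_\varepsilon=-nw$. Apply Theorem 2 and Lemma 1. ∎

### C. A Fixed Initial Time

Definition 1 is uniform in $t_0$, whereas the definition in [1] fixes $t_0=0$. With two tones, exponential stability fails in that weaker sense too.

**Proposition 1.** Consider a vibration with two incommensurate frequencies and a network with $\liminf_{\varepsilon\to0}\varepsilon\Lambda_\varepsilon>0$. For all small $\varepsilon$, there are no constants $C,\delta>0$ such that $d(0)<\delta$ implies $d(t)\le Cd(0)$ for all $t\ge0$.

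## VI. Numerical Example

The bounds in this section use only $I_0(10)<2816$ and $I_2(10)>2281$; no simulation is involved. Take three identical oscillators on a triangle with unit weights, and let $\varepsilon=0.01$. Vibrate the edge $3\to1$ by $10\sin s$. Vibrate both directions of $\{1,2\}$ by $v(s)=10^{-3}\sin\beta s$, where $0<\beta\le2$.

**Proposition 2.** If $\beta$ is rational, then $\Lambda_\varepsilon=-3$ and synchronization is uniformly exponentially stable. If $\beta$ is irrational, then $\Lambda_\varepsilon>31$ and synchronization is not uniformly stable.

*Proof.* The rational case follows from Lemmas 1 and 2 and (12). For irrational $\beta$, add a phase $\phi$ to $v$ and set
$$(X_1-X_3,\ X_2-X_3)=e^{-\int_0^sv}\,(e^{10\cos s}Z_1,\ Z_2).$$
This substitution and its inverse are bounded. The vibrations alone give
$$Z_1'=ve^{-10\cos s}Z_2,\qquad Z_2'=ve^{10\cos s}Z_1.$$
Let $T(\phi)$ be the transition matrix over $[-\pi/2,\pi/2]$, and let $\Sigma$ exchange the two coordinates. Then $N$ periods give the product of the matrices $\Sigma T(\phi+k\pi\beta)$, $0\le k<2N$.

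On $\operatorname{Im}\phi=y$, the $L^1$ norms of $ve^{\pm10\cos s}$ over $[-\pi/2,\pi/2]$ are at most
$$f_+=17.7\cosh y,\qquad f_-=3.2\cdot10^{-4}\cosh y.$$
The second bound uses $\cos s\ge1-2|s|/\pi$. On this interval $\cos\beta s\ge\cos2s$, so
$$\int_{-\pi/2}^{\pi/2}ve^{10\cos s}ds=A\sin\phi,\qquad A\ge10^{-3}\big(2\pi I_2(10)-\pi\big)>14.3.$$
With $q=f_+f_-$, the Peano–Baker series gives
$$|T_{11}|,|T_{22}|\le\frac1{1-q},\qquad|T_{12}|\le\frac{f_-}{1-q},\qquad|T_{21}-A\sin\phi|\le\frac{qf_+}{1-q}.$$

For $y=1$ we get $|T_{21}|\ge16.4$, $|T_{11}|,|T_{22}|\le1.02$ and $|T_{12}|\le0.001$. So $\Sigma T$ preserves the cone $|Z_2|\le|Z_1|$ and expands its vectors by at least $15.3$. For $y=2$ we get $\|\Sigma T\|_*\le(1+f_+)/(1-q)<74$.

Since $15.3^2/74>3$, Lemma 3 gives growth by $3^{2N}$ over $N$ periods at some real phase. The initial times $2\pi k-\pi/2$ realize the phases $2\pi k\beta$, which are dense modulo $2\pi$. By (12), $\Lambda_\varepsilon\ge(\log3)/(\pi\varepsilon)-3>31$. As $\ell=3$, Lemma 1(iv) applies. ∎

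## VII. Discussion

Zero mean and high frequency do not by themselves justify averaging in a vibrated Kuramoto network. Its premise does hold for commensurate sines. For Diophantine frequencies, it also holds with small amplitudes or on a safe edge set. On every other edge set, rationally independent frequencies admit destructive amplitudes.

Theorem 2 is asymptotic, and it does not decide averageability near $g=1$ or, below the threshold, for Liouville frequency ratios. The instability is local, and we do not describe where solutions go afterwards. Our proofs also use the diagonal entry that a vibrated Kuramoto edge contributes to $P$. They do not cover linear networks in which only off-diagonal entries are vibrated.

## Appendix

### A. Proof of Lemma 1

(i) Since $P=PQ$, the trace of $QP$ on $\mathcal T^\perp$ is $\operatorname{tr}P$, which has a bounded primitive. By Liouville's formula,
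$$\big|\det\big(Q\Psi(s,s_0;\vartheta)|_{\mathcal T^\perp}\big)\big|\ge ce^{-(n-r)\varepsilon\ell(s-s_0)}.\tag{13}$$
Hence $\Lambda_\varepsilon\ge-\ell$. The tangential part $X_\parallel=X-QX$ solves $X_\parallel'=\varepsilon JX_\parallel+(I-Q)(P+\varepsilon J)QX$. Therefore
$$\|X_\parallel(s)\|\le e^{\varepsilon\ell(s-s_0)}\|X_\parallel(s_0)\|+C\int_{s_0}^se^{\varepsilon\ell(s-\tau)}\|QX(\tau)\|\,d\tau,\tag{14}$$
which gives the upper bound on $\hat\Lambda_\varepsilon$. The middle inequality is immediate.

(ii) By (13) with $J=0$, the inverse of $Q\Phi(s,0)$ on $\mathcal T^\perp$ is bounded too. So $\|Q\Phi(s,s_0)\|\le C$, and Gronwall's inequality gives $\Lambda_\varepsilon\le C\ell$.

(iii) Choose $\tau$ for which the supremum in (3) is at most $1/4$. Compare a solution at small distance $d$ from $\mathcal M$ with the motion through the nearest point of $\mathcal M$. During the next $\tau$ units of fast time its distance is at most $Cd$, and at the end it is at most $d/4+Cd^2\le d/2$. The constants do not depend on the initial time, so this can be iterated.

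(iv) We adapt the usual proof of instability by linearization [16, Sec. 5.1]. Choose
$$\varepsilon\ell<\lambda_1<\varepsilon\Lambda_\varepsilon<\lambda_2<2\lambda_1.$$
By (i), $\|\Psi(s,s_0;\vartheta)\|\le Ce^{\lambda_2(s-s_0)}$. For any $K>1$ there are a motion $\theta^*$, a time $s_0$, and a solution of (2) with $0\ne X(s_0)\in\mathcal T^\perp$, such that $e^{-\lambda_1(s-s_0)}\|QX(s)\|$ reaches $K\|X(s_0)\|$. Let $s_1$ be the first time it does.

Scale $X$ so that $\|QX(s_1)\|=\delta_0$, and put $m(s)=\delta_0e^{-\lambda_1(s_1-s)}$. Then $\|X(s_0)\|\le\delta_0/K$, and $\|QX\|\le m$ on $[s_0,s_1]$. By (14), $\|X\|\le C_1m$ there, with $C_1\ge1$.

Let $\theta^*+\xi$ solve (1) with $\xi(s_0)=X(s_0)$. The nonlinear remainder is $O(\|\xi\|^2)$. As long as $\|\xi\|\le2C_1m$, variation of constants gives
$$\|\xi(s)-X(s)\|\le C\int_{s_0}^se^{\lambda_2(s-\tau)}m(\tau)^2\,d\tau\le C_2m(s)^2.$$
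The constants $C_1,C_2$ do not depend on $K$ or $\delta_0$. Fix $\delta_0$ with $C_2\delta_0\le1/2$ and $2C_1\delta_0<1$. By continuity the bound persists up to $s_1$. The distance to $\mathcal M$ at that time is $\|Q\xi(s_1)\|\ge\delta_0/2$, while the initial distance $\delta_0/K$ or less is arbitrarily small. ∎

### B. Proof of Lemma 2

If $P$ has period $\tau$, then oddness gives $\Phi(\tau/2,0)=\Phi(-\tau/2,0)$. Hence $\Phi(\tau/2,-\tau/2)=I$, and $\Phi(s,0)$ is periodic. For the second case we need two lemmas, which are used again in Appendix F.

**Lemma 5** (Reversible KAM). Let $(1,\beta)$ be Diophantine and $h>0$. Let $A$ be analytic on $\{|\operatorname{Im}\phi_k|<h\}$ and $8\pi$-periodic in each variable, with $A(-\phi)=A(\phi)^{-1}$. If $\sup\|A-I\|$ is small enough, depending only on $\beta,h,n$, then
$$A(\phi)=B(\phi+\rho)B(\phi-\rho)^{-1}\qquad(\phi\in\mathbb R^d)\tag{15}$$
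for a continuous, invertible, $8\pi$-periodic $B$.

*Proof.* Put $\delta=\sup\|A-I\|$. The function $f=\log A=\sum_k f_ke^{\mathrm ik\cdot\phi/4}$ is odd, so $f_0=0$. The function
$$V(\phi)=\sum_{k\ne0}\frac{f_k\,e^{\mathrm ik\cdot\phi/4}}{2\mathrm i\sin(k\cdot\rho/4)}$$
is even and solves $V(\phi+\rho)-V(\phi-\rho)=f(\phi)$. We have $|\sin(k\cdot\rho/4)|\ge\operatorname{dist}(k\cdot\beta,2\mathbb Z)\ge c\|k\|^{-\tau}$. Hence $\|V\|\le C\zeta^{-\tau-d}\delta$ on the strip of half-width $h-\zeta$.

The matrix $A_1(\phi)=e^{-V(\phi+\rho)}A(\phi)e^{V(\phi-\rho)}$ again satisfies $A_1(-\phi)=A_1(\phi)^{-1}$. Its first-order terms cancel, so $\|A_1-I\|\le C\zeta^{-2(\tau+d)}\delta^2$ on the smaller strip, provided $\|V\|\le1$.

Iterate with $\zeta_j=2^{-j-2}h$. The errors obey $\delta_{j+1}\le C4^{j(\tau+d)}\delta_j^2$, so they decay superexponentially if the first is small. The product $B=e^{V_0}e^{V_1}\cdots$ of the successive corrections converges uniformly to an invertible function, which satisfies (15). ∎

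**Lemma 6.** If $\Phi(2\pi,-2\pi;\phi)$ has the form (15), the vibration is averageable.

*Proof.* Put $\Omega(s,\psi)=\Phi(s,-2\pi;\psi-\beta s)\,B(\psi-\beta s-\rho)$. It is continuous, invertible and periodic in $\psi$. By (4) and (15),
$$\Phi(s+4\pi,-2\pi;\phi-2\rho)\,B(\phi-3\rho)=\Phi(s,-2\pi;\phi)\,B(\phi-\rho),$$
so $\Omega$ is $4\pi$-periodic in $s$. Finally, $\Phi(s,0)=\Omega(s,\beta s)\Omega(0,0)^{-1}$. ∎

By (4), $A(\phi)=\Phi(2\pi,-2\pi;\phi)$ satisfies $A(-\phi)=A(\phi)^{-1}$. It tends to $I$ uniformly on strips as the amplitudes tend to zero. Lemmas 5 and 6 complete the proof of Lemma 2. ∎

### C. Proofs of Lemmas 3 and 4

*Lemma 3.* Let $m(y)$ be the maximum norm of the product on $\operatorname{Im}z=y$. The hypotheses give $m(\eta)\ge m_1^N$ and $m(2\eta)\le m_2^N$. Hadamard's three-lines theorem gives $m(\eta)^2\le m(0)m(2\eta)$. ∎

*Lemma 4.* Fix a network and $\vartheta\in\mathcal M$, and put $t_k=2\pi k-\pi/2$. Let $\mathcal A_N(\phi)$ be the transition matrix from $s=t_0$ to $s=t_N$ of
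$$X'=\big(P(s;\phi)+\varepsilon J(\theta^*)\big)X,$$
where $\theta^*$ starts at $\vartheta$. The motion on $\mathcal M$ is autonomous, so
$$\mathcal A_N(k\rho)=\Psi(t_{k+N},t_k;\vartheta).\tag{16}$$

Since $\theta^*$ does not depend on $\phi$, the matrix $\mathcal A_N(z\mathbf 1)$ is a product of $N$ entire periodic functions of $z$. The $k$th differs from $M(k\rho+z\mathbf 1)$ by $O(\varepsilon\ell)$, uniformly in $k$ and in $0\le\operatorname{Im}z\le2\eta$. For small $\varepsilon$, each factor therefore has the form $c(\Pi+R)$ of (5) on the two lines, with $\|R\|_*<\delta$.

If $x\in\mathcal C$ and $\|x\|_*=1$, the two components of $(\Pi+R)x$ have norms at least $1-\delta$ and at most $\delta$. So Lemma 3 applies with $m_1=\Gamma e^{p\eta}(1-\delta)$ and $m_2=\Gamma e^{2p\eta}(1+\delta)$. It gives
$$\max_{\phi\in\mathbb R^d}\|\mathcal A_N(\phi)\|_*\ge e^{2\pi\gamma N}.$$
The points $k\rho$, $k\ge1$, are dense in the torus. By (16), $\varepsilon\hat\Lambda_\varepsilon\ge\gamma$. If $\varepsilon\ell<\gamma$, Lemma 1(i) gives $\varepsilon\Lambda_\varepsilon\ge\gamma$. Finally, (5) is an open condition on the amplitudes. ∎

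### D. Proof of Theorem 1

(i) Suppose that $i\to j$ and $j\to i$ are both vibrated. Since $\mathcal E_v$ is safe, no other vibrated edge enters $i$ or $j$. In particular, such pairs are disjoint. Writing $u_{ij}(s)=u_{ij}\sin\beta_{ij}s$, the system $X'=PX$ gives
$$(X_i-X_j)'=-\big(u_{ij}(s)+u_{ji}(s)\big)(X_i-X_j),\qquad X_j'=u_{ji}(s)(X_i-X_j).$$
List the coordinates $X_i-X_j,X_j$ of all such pairs first. The remaining nodes span an acyclic subgraph of $\mathcal E_v$; list them in topological order. In these coordinates $P$ is lower triangular, and its diagonal entries have bounded primitives.

Solving row by row gives $\|\Phi(s_0+\tau,s_0)\|\le C(1+\tau)^{n-1}$. For fixed $\tau$, we have $\Psi-\Phi=O(\varepsilon)$ uniformly in $s_0$ and $\vartheta$. Since (3) is an infimum,
$$\limsup_{\varepsilon\to0}\varepsilon\Lambda_\varepsilon\le\tau^{-1}\log\big(C(1+\tau)^{n-1}\big).$$
Letting $\tau\to\infty$ and using $\Lambda_\varepsilon\ge-\ell$ proves the first claim.

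Now let the vector $\hat\beta$ of distinct frequencies be Diophantine. Write $P(s)=\mathsf P(\hat\beta s)$, where $\mathsf P$ is an odd trigonometric polynomial, and put $\partial=\hat\beta\cdot\nabla$. By Fourier series, every odd real-analytic function $f$ on the torus has an even real-analytic primitive $\partial^{-1}f$. Define a lower triangular matrix by
$$\Omega_{kk}=\exp(\partial^{-1}\mathsf P_{kk}),\qquad\Omega_{kl}=\Omega_{kk}\,\partial^{-1}\Big(\Omega_{kk}^{-1}\sum_{l\le j<k}\mathsf P_{kj}\Omega_{jl}\Big)\quad(l<k).$$
By induction on $k$, all entries are even and all arguments of $\partial^{-1}$ are odd. The matrix $\Omega$ is invertible and solves $\partial\Omega=\mathsf P\Omega$. Hence $\Phi(s,0)=\Omega(\hat\beta s)\Omega(0)^{-1}$, and the vibration is averageable.

For (ii) we use the following limit.

**Lemma 7** (Impulsive limit). On a fixed compact interval, consider
$$Z'=\big(A_0(s)+h_a(s)A_+(s)+h_a(s-\pi)A_-(s)+R(s)\big)Z,$$
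where $A_0,A_\pm$ range over a bounded set in $C^1$. As $a\to\infty$ and $\|R\|_{L^1}\to0$, the transition matrix over the interval converges, uniformly in $A_0,A_\pm$, to that of $Z'=A_0Z$ with jumps. The jumps are $e^{A_+(s)}$ at $s\in2\pi\mathbb Z$ and $e^{A_-(s)}$ at $s\in\pi+2\pi\mathbb Z$. A jump at an endpoint has half the exponent.

*Proof.* The coefficients are bounded in $L^1$. By Gronwall's inequality, transition matrices are bounded and depend on the coefficients in a Lipschitz way in that norm. Outside the $\zeta$-neighborhood of $\pi\mathbb Z$, the coefficient tends to $A_0$ in $L^1$. On $[-\zeta,\zeta]$ it differs from $h_a(s)A_+(0)$ by $O(\zeta)+o(1)$ in $L^1$. The transition matrix of the latter coefficient is $\exp(A_+(0)\int h_a)$, and the integral over each half of $[-\zeta,\zeta]$ tends to $1/2$. The other points of $\pi\mathbb Z$ are treated in the same way. Let $a\to\infty$, then $\zeta\to0$. ∎

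(ii) *Step 1: labels and frequencies.* Choose a subgraph of type (a) or (b), and give all other edges amplitude zero. Label its nodes $0,\dots,p$, with $p\ge2$, so that it consists of the path $0\to1\to\dots\to p$ and one closing edge. In case (a), the closing edge is $p\to0$, and we choose $0\to1$ to have the largest frequency on the cycle. In case (b), $p=2$ and the closing edge is $2\to1$.

Normalize the frequency of $0\to1$ to $1$. Let $\beta_1$ be the frequency of the closing edge, and $\beta_k$ that of $k-1\to k$ for $2\le k\le p$. Put
$$\mathcal I=\int_{0<s_3<\dots<s_p<\pi}e^{-\mathrm i(\beta_3s_3+\dots+\beta_ps_p)}\,ds_3\cdots ds_p,$$
with $\mathcal I=1$ if $p=2$. If $p\ge3$, then $0<\beta_k<1$, so $\prod_{k\ge3}\sin\beta_ks_k$ has a positive integral over this simplex. Expanding the sines shows that $\mathcal I\ne0$ after the signs of some $\beta_k$ are changed. Such a change only reverses the sign of the corresponding amplitude. We may therefore assume $\mathcal I\ne0$.

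*Step 2: amplitudes.* Let $c_a=1/(2\pi I_0(a))$ and $\mu=2^{p+3}/|\mathcal I|$. Give $0\to1$ the amplitude $a$, give $1\to2$ the amplitude $\mu c_a$, and give the other path edges the amplitude $1/a$. Give the closing edge the amplitude $-c_aa^{p-2}$ in case (a), and $c_a$ in case (b). Make the $2\pi$-periodic substitution
$$X_0=a^{-p}Z_0,\qquad X_1-X_0=e^{a\cos s}Z_1,\qquad X_k=a^{2-k}Z_k\quad(2\le k\le p).$$
The coordinates of all other nodes are constant. With $\varsigma_k=\sin(\beta_ks+\phi_k)$, the system $X'=P(s;\phi)X$ becomes
$$\begin{aligned}
Z_1'&=h_a(s-\pi)\,\varsigma_1\,(Z_p-a^{-2}Z_0),\\
Z_2'&=\mu h_a(s)\,\varsigma_2Z_1+\mu c_a\varsigma_2\,(a^{-p}Z_0-Z_2),\\
Z_k'&=\varsigma_k\,(Z_{k-1}-Z_k/a),\qquad3\le k\le p.
\end{aligned}$$
In case (a), $Z_0'=-c_aa^{p-2}\varsigma_1(a^2Z_p-Z_0)$. In case (b), $Z_0'=0$ and the first equation has the extra term $-c_a\varsigma_1Z_1$.

Since $c_a$ is exponentially small, Lemma 7 applies, uniformly for $\phi$ in any complex strip. In the limit as $a\to\infty$, we have $Z_k'=\varsigma_kZ_{k-1}$ for $3\le k\le p$. In addition, $Z_2$ jumps by $\mu\varsigma_2Z_1$ at $s=0$, and $Z_1$ jumps by $\varsigma_1Z_p$ at $s=\pi$. Let $M_\infty$ be the period map of this limit.

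*Step 3: the leading term.* Each entry of $M_\infty$ is a finite sum over time-ordered walks on the cycle $1\to2\to\dots\to p\to1$, with one sine factor for each step. Within $[-\pi/2,3\pi/2]$, a walk can leave node $1$ only at $s=0$ and enter it only at $s=\pi$. It therefore cannot pass through node $1$. So it has at most $p$ steps, with equality only for the full loop from $1$ to $1$.

Since $\sin(x+\mathrm iy)=\frac{\mathrm i}2e^ye^{-\mathrm ix}+O(e^{-y})$, we obtain
$$M_\infty(\phi+\mathrm iy\mathbf 1)=c(\phi,y)\big(e_1e_1^\top+O(e^{-y})\big),\qquad|c(\phi,y)|=\mu2^{-p}|\mathcal I|e^{py}=8e^{py},$$
uniformly in real $\phi$. Choose $\eta$ large, and then $a$ large. In the coordinates $Z$, the period map then satisfies (5) with $\Gamma=8$ and $\delta=1/4$. Since $8(3/4)^2>5/4$, Lemma 4 gives an open set of destructive amplitude vectors on $\mathcal E_v$. ∎

### E. Proof of Theorem 2(i) and (ii)

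We use three published facts. Let $g>0$, let $\alpha/2\pi$ be irrational, and let $\mathcal N$ be the integrated density of states of $H$ at energy zero. The fibered rotation number of $S$ is $(1-\mathcal N)/2$.

**(F1)** If $0$ is not in the spectrum of $H$, then $\mathcal N\in\mathbb Z+\frac\alpha{2\pi}\mathbb Z$. This is gap labelling; see [11, Thm. 2.2 and Sec. 2.2].

**(F2)** If $0$ is in the spectrum, the Lyapunov exponent of $S$ over the rotation by $\alpha$ is $\log^+g$ [10, Cor. 2].

**(F3)** Let $g<1$ and let $\alpha/2\pi$ be Diophantine. Suppose $\operatorname{dist}(\mathcal N-k\alpha/2\pi,\mathbb Z)\ge c(1+|k|)^{-\tau}$ for some $c,\tau>0$ and all $k\in\mathbb Z$. Then
$$S(\phi)=Y_0(\phi+\alpha)S_0Y_0(\phi)^{-1},$$
where $S_0$ is constant, and $Y_0:\mathbb R\to\mathrm{SL}_2(\mathbb R)$ is real-analytic with $Y_0(\phi+2\pi)=\pm Y_0(\phi)$. This is Eliasson's reducibility theorem [12], which [11, Thm. 1.4 and Sec. 1.2] extends to all $g<1$.

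The map $\psi_k\mapsto(-1)^k\psi_{-k}$ anticommutes with $H$ and with its truncations to symmetric intervals. The density of states is therefore symmetric. It has no atoms, so $\mathcal N=1/2$. By (F1), $0$ is in the spectrum. By (F2) and (10), the Lyapunov exponent of $M_g$ over the rotation by $\rho=2\pi\beta$ is $2\log^+g$.

Since $g$ may be unbounded, we need an estimate beyond Lemma 7.

**Lemma 8** (Uniform approximation). As $a\to\infty$ and $b\to0$, we have $M(z)=M_g(z)+o(1+g^2)$, uniformly on each strip $|\operatorname{Im}z|\le y_0$.

*Proof.* Let $U$ be the transition matrix of the $F_0$ part of (8). It commutes with $\Pi$ and equals $I+O(b)$ within a period. Expand $M=\sum_{k\ge0}M^{[k]}$ by variation of constants in the remaining terms. Here $M^{[k]}$ is an integral over $-\pi/2<s_1<\dots<s_k<3\pi/2$ of products of $k$ factors $F_\pm$, separated by factors $U$. Since $F_+UF_+=F_-UF_-=0$, the signs alternate, which leaves two sign sequences for each $k\ge1$.

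As $h_a$ concentrates at $0$,
$$\begin{aligned}
M^{[0]}&=I+o(1),\\
M^{[1]}&=\mu\big(\sin z\,F_++\sin(z+\pi\beta)F_-+o(1)\big),\\
M^{[2]}&=\mu^2\big(\sin z\,\sin(z+\pi\beta)F_-F_++o(1)\big).
\end{aligned}$$
Their sum is $M_g+o(1+\mu^2)$.

Let $k\ge3$, and fix a sign sequence. Let $\chi$ be the $\{0,1\}$-valued step function that rises at the times of $F_+$ and falls at the times of $F_-$. Let $W$ be the subset of the period on which $\chi$ differs from the indicator of $(0,\pi)$. Integration by parts shows that the product of the factors $e^{\pm a\cos s_j}$ equals
$$\exp\Big(a\int\chi\sin s\,ds\Big)=\exp\Big(2a-a\int_W|\sin s|\,ds\Big)\le e^{2a}e^{-a|W|^2/4\pi}.$$
The inequality uses $|\sin s|\ge\frac2\pi\operatorname{dist}(s,\{0,\pi\})$.

Outside a null set, the points $s_1,\dots,s_k,0,\pi$ cut the period into $k+3\ge6$ intervals, which lie alternately inside and outside $W$. So $W$ has at least three components. If $|W|\le w<\pi/2$, each component has some $s_j$ as an endpoint. Hence three of the $s_j$ each lie within $w$ of one of the other $k-3$ times or of $-\pi/2,0,\pi,3\pi/2$. The volume of $\{|W|\le w\}$ is therefore at most
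$$V_kw^3,\qquad V_k=8(k+1)^3\frac{(2\pi)^{k-3}}{(k-3)!}.$$
For $w\ge\pi/2$ this bound exceeds the volume of the simplex, so it holds for all $w$.

It follows that $\int e^{-a|W|^2/4\pi}\,ds_1\cdots ds_k\le CV_ka^{-3/2}$. Since $\mu^2\sim2\pi b^2e^{2a}/a$,
$$\sum_{k\ge3}\|M^{[k]}\|\le e^{2a}a^{-3/2}\sum_{k\ge3}(Cb)^kV_k=O(b^3e^{2a}a^{-3/2})=o(\mu^2).\qquad∎$$

*Lower bound in (i).* Let $g\ge1$ and $y=\operatorname{Im}z\ge0$. By (9) and $F_-F_+=\kappa\Pi$,
$$M_g(z)=-\sigma g^2e^{-\mathrm i(2z+\pi\beta)}\big(\Pi+O(e^{-y})\big),$$
uniformly in $g$. Given a small $\delta'>0$, first choose $\eta$ large. By Lemma 8, condition (5) holds with $\Gamma=g^2$, $p=2$ and error $\delta'$, once $a$ is large and $b$ is small.

The number $\gamma$ of Lemma 4 is then $\frac1\pi\log g-O(\delta')$. If it is positive, Lemma 4 gives the required lower bound. If it is not, or if $g<1$, the lower bound follows from $\varepsilon\Lambda_\varepsilon\ge-\varepsilon\ell$.

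*Upper bound in (i).* The matrix $\tilde M_g=M_g/\max\{1,g^2\}$ extends continuously to $g\in[0,\infty]$, with
$$\tilde M_\infty(\phi)=4\sigma\sin\phi\,\sin(\phi+\pi\beta)\,\Pi.$$
Every $\tilde M_g$ has Lyapunov exponent zero. For $g=\infty$ this holds because $\log|2\sin\phi|$ has mean zero.

Fix $g_0\in[0,\infty]$, and put
$$f_N(\phi)=\log\big(1+\|\tilde M_{g_0}(\phi+(N-1)\rho)\cdots\tilde M_{g_0}(\phi)\|\big).$$
By the subadditive ergodic theorem and bounded convergence, we can fix $N$ such that the mean of $f_N$ is less than $\delta N$. Let $g$ be near $g_0$, $a$ large and $b$ small, and then let $\varepsilon$ be small. Lemma 8 gives
$$\|\Psi(t_{k+N},t_k;\vartheta)\|\le\max\{1,g\}^{2N}e^{f_N(k\rho)}\qquad\text{for all }k,\vartheta.$$
The averages of the continuous function $f_N$ along the irrational rotation by $N\rho$ converge uniformly to its mean. Multiplying the last inequality over consecutive blocks gives $\varepsilon\Lambda_\varepsilon\le\frac1\pi\log^+g+\delta$. Finitely many neighborhoods cover $[0,\infty]$, so $a_0$ and $b_0$ can be chosen independently of $g$.

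This proves (i). Part (ii) follows by applying (i) with an error smaller than $\frac1{2\pi}\log(1+\delta)$. ∎

### F. Proof of Theorem 2(iii)

By compactness, it suffices to fix $g_0\in[0,1-\delta]$ and prove averageability for $a$ large and $g$ near $g_0$. Let $Z(s,s_0;\phi)$ be the transition matrix of (8). It has the symmetries (4).

*Step 1: reducing the limit.* By Lemma 7, as $(a,g)\to(\infty,g_0)$, the matrix $Z(2\pi,0;\phi)$ converges uniformly on strips to
$$\hat M(\phi)=L(\phi+\rho)M_{g_0}(\phi)L(\phi)^{-1},\qquad L(\phi)=I+\frac{g_0}{\sqrt{|\kappa|}}\sin\phi\,F_+.$$
The number $\alpha/2\pi$ is Diophantine, and $\operatorname{dist}(\frac12-x,\mathbb Z)\ge\frac12\operatorname{dist}(2x,\mathbb Z)$. So $\mathcal N=1/2$ satisfies the hypothesis of (F3). By (10) and $2\alpha\equiv\rho\pmod{2\pi}$,
$$\hat M(\phi)=Y(\phi+\rho)\,G\,Y(\phi)^{-1}$$
for a constant $G$ and a real-analytic, invertible, $4\pi$-periodic $Y$. If $g_0=0$, take $Y=G=I$.

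*Step 2: removing the constant.* The identity $Z(2\pi k,0;0)=Z(-2\pi k,0;0)$ passes to the limit. It gives $Y(k\rho)G^k=Y(-k\rho)G^{-k}$ for all $k\in\mathbb Z$. Thus
$$\Theta(\phi):=Y(\phi)^{-1}Y(-\phi)\qquad\text{satisfies}\qquad\Theta(k\rho)=G^{2k}.$$
Since $\rho\mathbb Z$ is dense modulo $4\pi$, continuity gives $\Theta(\phi+\psi)=\Theta(\phi)\Theta(\psi)$ for all real $\phi,\psi$.

Define $B_0(\phi)=Y(\phi)\Theta(\phi/2)$. It is real-analytic, invertible and $8\pi$-periodic. It is even, because $B_0(-\phi)=Y(\phi)\Theta(\phi)\Theta(-\phi/2)=B_0(\phi)$. Moreover,
$$B_0(\phi+\rho)B_0(\phi-\rho)^{-1}=Y(\phi+\rho)G^2Y(\phi-\rho)^{-1}=\hat M(\phi)\hat M(\phi-\rho).$$
The right side is the limit of $Z(2\pi,-2\pi;\phi)$.

*Step 3: finite amplitudes.* On a strip to which $B_0$ and its inverse extend as bounded analytic functions, put
$$A(\phi)=B_0(\phi+\rho)^{-1}Z(2\pi,-2\pi;\phi)B_0(\phi-\rho).$$
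By Step 2, $A\to I$ uniformly. By (4) and the evenness of $B_0$, we have $A(-\phi)=A(\phi)^{-1}$. Lemma 5 therefore applies for $a$ large and $g$ near $g_0$. It shows that $Z(2\pi,-2\pi;\phi)$ has the form (15). So does
$$\Phi(2\pi,-2\pi;\phi)=e^{a\Pi}Z(2\pi,-2\pi;\phi)e^{-a\Pi},$$
and Lemma 6 completes the proof. ∎

### G. Proof of Proposition 1

We use the idea of Jitomirskaya and Last [17] that a phase with large growth over $N$ periods is visited within $O(N)$ periods.

Normalize the frequencies to $1$ and $\beta$. Take $\gamma>0$ such that $\varepsilon\Lambda_\varepsilon\ge\gamma$ for all small $\varepsilon$, and assume $\varepsilon\ell\le1$. Suppose that the estimate in the proposition holds. Differentiating in the initial condition bounds $Q\Psi(s,0;\vartheta)$ uniformly in $s\ge0$ and $\vartheta$. By (13), its inverse on $\mathcal T^\perp$ has norm at most $Ce^{n\varepsilon\ell s}$. Since the flow on $\mathcal M$ is invertible,
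$$\|Q\Psi(s,s_0;\vartheta)\|\le Ce^{n\varepsilon\ell s_0}\qquad(s\ge s_0\ge0,\ \vartheta\in\mathcal M).\tag{17}$$

Because (3) is an infimum, for each $N$ there is $\vartheta$ such that the matrix $\mathcal A_N$ of (16) satisfies $\max_{\phi\in\mathbb R}\|Q\mathcal A_N(\phi)\|\ge ce^{2\pi\gamma N}$. There is also an integer $K$, independent of $\varepsilon$, $\vartheta$ and $N$, with $\|Q\mathcal A_N(z)\|\le e^{KN}$ for $|\operatorname{Im}z|\le1$.

The Fourier truncation of $Q\mathcal A_N$ at degree $KN$ thus has error less than $2$ on the real line. By Bernstein's inequality, its norm is at least half its maximum on an interval of length $1/(KN)$. For large $N$, we get $\|Q\mathcal A_N\|\ge\frac c4e^{2\pi\gamma N}$ on that interval.

Let $q$ be a large continued-fraction denominator of $\beta$, and take $N=\lfloor q/(20K)\rfloor$. Each point of $(2\pi/q)\mathbb Z$ is within $2\pi/q$ of some $k\rho$ modulo $2\pi$, with $1\le k\le q$. These $k\rho$ therefore meet every interval of length $6\pi/q$, which is less than $1/(KN)$. So for some $k\le q\le40KN$, (16) and (17) give
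$$\tfrac c4e^{2\pi\gamma N}\le\|Q\Psi(t_{k+N},t_k;\vartheta)\|\le Ce^{80\pi Kn\varepsilon\ell N}.$$
If $40Kn\varepsilon\ell<\gamma$, this fails as $q\to\infty$. ∎
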